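# Learning Syntactic Monoids in Polynomial Time from an Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular language can be represented by its syntactic monoid, in which words are extended on both sides. Dieck and Verwer proposed to learn this representation by merging states in the graph of all interfixes of a sample. They give no polynomial bound on the data required, and their procedure can stop at a structure that is not a syntactic monoid. In this paper, we give a polynomial-time learner that returns, on every sample, the left and right Cayley graphs of the syntactic monoid of a consistent language. Over a fixed alphabet with at least two letters, it identifies every language whose syntactic monoid has $n$ elements from a characteristic sample of $O(n\log n/\log\log n)$ words. We prove that this order is optimal for all learners, whatever their running time. It lies below the $\Omega(n\log n)$ words needed for automata with $n$ states. We also determine, with the exact leading constant, the VC dimension and the logarithm of the number of languages whose syntactic monoid has at most $n$ elements.

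## 1. Introduction

A deterministic finite automaton (**DFA**) groups together prefixes that behave alike. The syntactic monoid does the same for interfixes, and so exposes algebraic properties of a language such as star-freeness. Dieck and Verwer (2023) studied how to learn it from labelled words. Their main theorem (Theorem 10) asserts that state merging, started on their *interfix-graph*, ends in the two Cayley graphs of the syntactic monoid of a language consistent with the sample. Their argument for identification in the limit (Theorem 11) uses all words up to a sufficient length.

As we show in Example 4, the first statement needs a repair. The larger question is how many examples are needed to learn a syntactic monoid. We answer it up to a constant factor. For an alphabet of $k\ge2$ letters and a monoid of $n$ elements, the answer is

$$B(n)=\frac{n\log n}{\log_k\log n}.$$

The denominator comes from two-sidedness. A word that contains $t$ different interfixes tests the possible merges of all $t$ at once. We show that, outside a small set of words, a learner can always use about $\log_k\log n$ such interfixes.

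After reviewing related work and fixing notation, we describe the learner and prove its guarantees. We then show that the amount of data it uses cannot be reduced by more than a constant factor.

This paper contributes:

- A polynomial-time learner whose output is always a syntactic monoid consistent with the sample, and whose characteristic samples have at most $(k+o(1))B(n)$ words (Theorem 12).
- A lower bound of $(\frac{k-1}{2}-o(1))B(n)$ words for every learner (Theorem 14).
- The value $(k-1+o(1))B(n)$ for both the VC dimension and the logarithm of the size of the class being learned (Theorem 15).

### 1.1. Related Work

Identification from characteristic samples goes back to Gold (1978); see also de la Higuera (1997). For a DFA with $s$ states, RPNI (Oncina and García, 1992) has characteristic samples of $O(ks^2)$ words. One can run RPNI and then enumerate the transition monoid (Froidure and Pin, 1997), giving up if it grows too large. Since $s\le n$, this learns syntactic monoids from $O(n^2)$ words. It is the best polynomial-time bound in terms of $n$ that we could derive from the literature. Urbat and Schröder (2020) learn syntactic algebras from queries.

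The closest work in technique concerns learning from smallest counterexamples (Ibarra and Jiang, 1991). Birkendorf et al. (2000) learn DFAs from fewer than $ks^2$ such counterexamples, and DFAs for words of one fixed length from $(1+o(1))ks\log s$. From this line of work we take the idea of sweeping through the words in order while discarding candidate transitions. Prediction by voting comes from the halving algorithm (Barzdin and Freivalds, 1972; Littlestone, 1988). Turning the errors of a learner into a teaching set is also an established idea (Goldman and Mathias, 1996; Doliwa et al., 2014). What we add is a joint vote of overlapping interfixes, its analysis, and a way to carry it out in polynomial time.

Ishigami and Tani (1997) proved that DFAs with $s$ states have VC dimension $(k-1+o(1))s\log s$. Theorem 15 is the counterpart for monoids. Its upper bound adapts the proof of Shearer's entropy inequality (Chung et al., 1986). Theorem 14 applies the degree argument of Kirkpatrick et al. (2019) to a family of languages constructed here.

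## 2. Definitions and Notation

Throughout, $\Sigma$ is a fixed ordered alphabet of $k\ge2$ letters, $\lambda$ is the empty word, and $\log$ has base 2. Asymptotic notation may depend on $k$, but not on the target language. We write $L(w)=1$ if $w\in L$ and $L(w)=0$ otherwise, and use the same notation for automata. A word $x$ is an *interfix* of every word $uxv$, and the pair $(u,v)$ is a *context*.

Words are ordered by length and then lexicographically. We write $<$ for this order and $z^+$ for the successor of $z$. Note that $y<x$ implies $uyv<uxv$.

**Definition 1 (Sample)** *A sample is a finite set $D\subset\Sigma^*$ with a labelling $l:D\to\{0,1\}$. Its length is $\|D\|=\sum_{w\in D}(|w|+1)$. The set $F(D)$ consists of $\lambda$ and all interfixes of words in $D$. A language is consistent with the sample if it agrees with $l$ on $D$.*

**Definition 2 (Syntactic Monoid and Cayley Graph)** *Write $x\equiv_L y$ if $L(uxv)=L(uyv)$ for all contexts $(u,v)$. The syntactic monoid of $L$ is $\Sigma^*/{\equiv_L}$, and $n(L)$ is its size. We let $\mathcal L_n=\{L: n(L)\le n\}$.*

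*The Cayley graph of a congruence has its classes as states, with a right edge $[x]\to[xa]$ and a left edge $[x]\to[ax]$ for each letter $a$. We denote by $\mathrm{Cay}(L)$ the Cayley graph of $\equiv_L$, with initial state $[\lambda]$ and with the classes inside $L$ marked as accepting.*

The least words of the classes of a congruence form a prefix-closed set. For $\equiv_L$, they therefore have length less than $n(L)$.

**Definition 3 (Characteristic Sample)** *A learner maps samples to representations of languages. A finite set $S$ of words is characteristic for $L$ if the learner returns a representation of $L$ on every sample $D\supseteq S$ labelled according to $L$.*

A learner that has a characteristic sample for $L$ identifies $L$ in the limit from an informant.

## 3. Learning algorithm

The interfix-graph of Dieck and Verwer has state set $F(D)$. It has a right edge $x\to xa$ and a left edge $x\to ax$ whenever the target lies in $F(D)$. A *merge* identifies two states, and then keeps identifying the targets of edges that leave the same state with the same letter and side. It is *consistent* if no positive word is identified with a negative word. A *state-merging algorithm* performs consistent merges, in any order, until none is left. The accepting states are those that contain a positive word.

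**Example 4** Let $D=\{\lambda,a,b\}$, where only $a$ is positive. The only consistent merge identifies $\lambda$ with $b$. Two states remain, and their right edges accept $b^*a$. In this language $\lambda$, $b$, $a$ and $aa$ are pairwise incongruent. So the result has too few states to be the syntactic monoid, even if a sink is added afterwards. Hence Theorem 10 of Dieck and Verwer (2023) does not hold as stated.

The difficulty is caused by the missing edges. The *completed interfix-graph* is obtained by adding a sink and directing all missing edges to it before any merge is made.

**Lemma 5** *Every state-merging algorithm, started on the completed interfix-graph, ends with $\mathrm{Cay}(L)$ for a language $L$ consistent with the sample.*

**Proof** The initial graph is the Cayley graph of the Rees congruence that identifies all words outside $F(D)$. No edge is missing, so each merge again yields the Cayley graph of a congruence. Let $\approx$ be the last one, and let $L$ be the union of its accepting classes. Then $L$ is consistent with the sample and $\approx$ refines $\equiv_L$. If two different $\approx$-classes were $\equiv_L$-equivalent, their merge would only identify $\equiv_L$-equivalent words, and so would be consistent. Hence $\approx$ equals $\equiv_L$. ∎

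This produces only finite or cofinite languages. Following Gold (1978), we use it as a fallback. The main branch of our learner extends the sample to a whole language, by predicting the missing labels in increasing order.

### 3.1. Candidate Merges

Fix a language $K$. The following notions depend only on the labels $K(w)$ with $w<z$.

**Definition 6 (Candidates and Red Words)** *We call $y$ a candidate for $x$ at $z$, written $y\lhd_z x$, if $y<x$ and*

$$K(uxv)=K(uyv)\quad\text{for all contexts with } uxv<z.$$

*A word is red at $z$ if it has no candidate. The set of red words is $R_z$.*

**Lemma 7**

- *(a) If $z\le z'$, then $y\lhd_{z'}x$ implies $y\lhd_z x$. In particular $R_z\subseteq R_{z'}$.*
- *(b) If $y\lhd_z x$ and $x<w$, then $y\lhd_z w$ if and only if $x\lhd_z w$.*
- *(c) $R_z$ is prefix-closed and contains $\lambda$. Its other words are smaller than $z$.*
- *(d) The least candidate of a word that is not red is red. Every red word is the least word of its $\equiv_K$-class.*

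**Proof** Part (a) is immediate. For (b), if $uwv<z$ then $uxv<z$, so $K(uxv)=K(uyv)$ in every context that matters for $w$.

For (c), $y\lhd_z x$ implies $ya\lhd_z xa$, and no word is smaller than $\lambda$. If $x\ge z$ and $x\ne\lambda$, then $\lambda\lhd_z x$ holds vacuously.

For (d), the relation $\lhd_z$ is transitive by (b). Moreover, every $y<x$ with $y\equiv_K x$ is a candidate for $x$. ∎

We will let the words just outside $R_z$ vote on the label of $z$. A periodic stretch of $z$ may contain the same such word many times, so we extend $R_z$ slightly along words of short period.

**Definition 8 (Window)** *Let $R\ni\lambda$ be finite and prefix-closed, and let $t\ge1$. For each word $p$ with $1\le|p|\le t$, let $e_p$ be the length of the longest prefix of $p^\omega=ppp\cdots$ that lies in $R$. Let $T=T(R,t)$ consist of $R$ and, for each such $p$, the prefixes of $p^\omega$ of length at most $e_p+t$. The window is $X=X(R,t)=T\cup T\Sigma$.*

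Both sets are prefix-closed and grow with $R$ and $t$. The set $T$ contains all words of length at most $t$, and

$$|T|\le|R|+2tk^t,\qquad |X|=k|T|+1. \tag{1}$$

**Lemma 9 (Many Interfixes)** *Every word outside $\Sigma^{<t}T$ has at least $t$ different interfixes in $X\setminus R$. The set $\Sigma^{<t}T$ has at most $k^t|T|$ words.*

**Proof** The second statement is clear. Let $z\notin\Sigma^{<t}T$, so that $|z|\ge t$. For $0\le i<t$, deleting the first $i$ letters of $z$ leaves a word outside $T$. Let $x_i$ be the shortest prefix of that word that is outside $T$. Then $x_i\in X\setminus R$ and $|x_i|>t$. If the $x_i$ are all different, we are done.

Otherwise $x_i=x_j$ for some $i<j$. The two occurrences overlap, so $x_i$ has period $j-i<t$. Thus $x_i$ is a prefix of $p^\omega$ for a word $p$ of length $j-i$. Since $x_i\notin T$, we have $|x_i|>e_p+t$. Its prefixes of lengths $e_p+1,\dots,e_p+t$ are $t$ different interfixes of $z$ in $T\setminus R$. ∎

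Let $t(m)$ be the largest integer $t\ge1$ with $t^2k^t\le\log m$, or $1$ if there is none. This function is nondecreasing, and for large $m$

$$t(m)=(1+o(1))\log_k\log m,\qquad k^{t(m)}\le\frac{\log m}{t(m)^2}. \tag{2}$$

The window at $z$ is $X_z=X(R_z,t(|R_z|))$. It grows with $z$.

### 3.2. Completing the Sample

We predict the label that keeps more candidates alive, measured on a logarithmic scale. Put $\varphi(0)=0$ and $\varphi(s)=\log(4s)$ for $s\ge1$. The increments $\varphi(s+1)-\varphi(s)$ are positive and decreasing.

**Definition 10 (Prediction and Completion)** *For $x\in X_z$, let $s_z(x)$ be the number of $y\in X_z$ with $y\lhd_z x$. For $b\in\{0,1\}$, let $s_z^b(x)$ count those of these $y$ that satisfy $K(uyv)=b$ for every factorisation $z=uxv$. Set*

$$\Phi_z=\sum_{x\in X_z}\varphi(s_z(x)),\qquad \Phi^b_z=\sum_{x\in X_z}\varphi(s^b_z(x)).$$

*The prediction at $z$ is $1$ if $\Phi^1_z>\Phi^0_z$, and $0$ otherwise. We call $z$ a mistake for $K$ if the prediction differs from $K(z)$.*

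*The completion $K_D$ of a sample is defined by recursion along $<$. If $z\in D$, then $K_D(z)=l(z)$. Otherwise $K_D(z)$ is the prediction at $z$ computed from the labels of $K_D$ below $z$.*

**Lemma 11 (Mistake Bound)** *A regular language $L$ with $n(L)=n$ has at most $(k+o(1))B(n)$ mistakes. Each has length at most $4n$.*

**Proof** Apply the definitions with $K=L$. Call $x$ a *voter* at $z$ if $x\in X_z\setminus R_z$ and $x$ is an interfix of $z$. Let $\nu(z)$ be the number of voters. If $z\ne\lambda$, then $z$ is not red at $z$, and its shortest prefix that is not red is a voter. So $\nu(z)\ge1$ for $z\neq\lambda$.

*Step 1: a mistake costs one unit per voter.* Let $x$ be a voter, and write $s,s^0,s^1$ for its three counts. Then $s\ge1$ by Lemma 7(d). Also $s^0+s^1\le s$, because $x$ occurs in $z$. We claim that

$$\varphi(s^0)+\varphi(s^1)\le2\varphi(s)-2.$$

If $s^0,s^1\ge1$, this follows from $4s^0s^1\le s^2$. Otherwise the left side is at most $\varphi(s)$, and $\varphi(s)\ge2$.

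For all other $x\in X_z$ we have $s^b_z(x)\le s_z(x)$. Hence $\Phi^0_z+\Phi^1_z\le2\Phi_z-2\nu(z)$. At a mistake, $\Phi_z^{L(z)}$ is the minimum of $\Phi_z^0$ and $\Phi_z^1$, so

$$\Phi_z-\Phi_z^{L(z)}\ge\nu(z). \tag{3}$$

At every other word the left side of (3) is nonnegative.

*Step 2: enlarging the window is cheap.* For a finite set $Y$ of words, put

$$\Phi_z(Y)=\sum_{x\in Y}\varphi\big(|\{y\in Y:y\lhd_z x\}|\big).$$

Then $\Phi_z=\Phi_z(X_z)$ and $\Phi_z^{L(z)}=\Phi_{z^+}(X_z)$. We claim that, for $y\notin Y$,

$$\Phi_z(Y\cup\{y\})\le\Phi_z(Y)+\varphi(|Y|). \tag{4}$$

Suppose $y$ has $s$ candidates in $Y$, and let $x_1<\dots<x_j$ be the words of $Y$ for which $y$ is a candidate. By Lemma 7(b), the $s$ candidates of $y$ and the words $x_1,\dots,x_{i-1}$ are all candidates for $x_i$. So $x_i$ already has at least $s+i-1$ candidates in $Y$. As the increments of $\varphi$ decrease, adding $y$ raises the sum by at most

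$$\varphi(s)+\sum_{i=1}^j\big(\varphi(s+i)-\varphi(s+i-1)\big)=\varphi(s+j)\le\varphi(|Y|).$$

This proves (4).

Let $g(m)=\sum_{i<m}\varphi(i)\le m\log(4m)$. By (4),

$$\Phi_\lambda\le g(|X_\lambda|),\qquad \Phi_{z^+}-\Phi_z^{L(z)}\le g(|X_{z^+}|)-g(|X_z|).$$

Telescoping gives $\sum_{z'\le z}\big(\Phi_{z'}-\Phi_{z'}^{L(z')}\big)\le g(|X_z|)$. The words $z$ with $|R_z|\le m$ form an initial segment of the order. By (1) and (2), they satisfy $|X_z|\le(k+o(1))m$. Together with (3), this gives

$$\sum_{z\text{ a mistake},\ |R_z|\le m}\nu(z)\le(k+o(1))\,m\log m. \tag{5}$$

*Step 3: counting the mistakes.* Let $R$ be the set of least words of the $\equiv_L$-classes, so that $R_z\subseteq R$ for all $z$. Put $m_0=\lceil n/\log n\rceil$. We split the mistakes into three groups.

- Mistakes with $|R_z|\le m_0$. By (5), there are at most $1+O(m_0\log m_0)=O(n)$ of them.
- Mistakes in $\Sigma^{<t(n)}T(R,t(n))$. By (1), (2) and Lemma 9, there are $O(n\log n/t(n)^2)$ of them.
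- All other mistakes. Each lies outside $\Sigma^{<t}T(R_z,t)$ for $t=t(|R_z|)$, so Lemma 9 gives $\nu(z)\ge t(m_0)$. By (5) with $m=n$, there are at most $(k+o(1))n\log n/t(m_0)$ of them.

The first two bounds are $o(B(n))$. The third is $(k+o(1))B(n)$, since $t(m_0)=(1+o(1))\log_k\log n$.

*Step 4: lengths.* Let $z\neq\lambda$ be a mistake. By (3), some $x,y\in X_z$ satisfy $y\lhd_z x$ but not $y\lhd_{z^+}x$. So $z$ is the least word of the form $uxv$ with $L(uxv)\ne L(uyv)$. Replacing $u$ or $v$ by a congruent word preserves this inequality, so $u,v\in R$. Thus $|u|,|v|<n$, while $|x|\le n+t(n)\le2n$. ∎

The completion is defined by an infinite recursion, and exponentially many words may precede the last mistake. Theorem 16 in Appendix A shows how to skip almost all of them, so that step 2 of the following algorithm takes polynomial time.

> **Algorithm 1: Learning a syntactic monoid**
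>
> **Input:** A sample $D$ with labelling $l$.
> **Output:** $\mathrm{Cay}(L)$ for a language $L$ consistent with the sample.
>
> 1. Set $N=|F(D)|+1$.
> 2. If $n(K_D)\le N$, return $\mathrm{Cay}(K_D)$.
> 3. Otherwise, return the result of state merging on the completed interfix-graph.

**Theorem 12 (Learning a Syntactic Monoid)** *Algorithm 1 has the following properties.*

- *It runs in time polynomial in $\|D\|$.*
- *On every sample it returns the complete left and right Cayley graphs of the syntactic monoid of a consistent language. This monoid has at most $|F(D)|+1$ elements.*
- *Every regular language $L$ has a characteristic sample. If $n(L)=n$, this sample consists of at most*
$$(k+o(1))\,\frac{n\log n}{\log_k\log n}$$
*words, each of length at most $4n$.*

**Proof**

- We have $N=O(\|D\|^2+1)$, so step 2 is polynomial by Theorem 16. Step 3 performs fewer than $N$ merges, and each is found by trying at most $N^2$ pairs of states.
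- The language $K_D$ is consistent with the sample by definition. Step 3 is covered by Lemma 5. In both cases the output has at most $N$ states.
- Let $S$ consist of the mistakes for $L$ and one word of length $n$. Lemma 11 gives the stated bounds. Let $D\supseteq S$ be labelled according to $L$, and suppose $K_D$ agrees with $L$ below $z$. If $z\in D$, then $K_D(z)=L(z)$. If $z\notin D$, then $z$ is not a mistake for $L$, so the prediction is $L(z)$. By induction, $K_D=L$. The word of length $n$ ensures that $N\ge n$, so step 2 returns $\mathrm{Cay}(L)$. ∎

## 4. Results on optimality

### 4.1. Characteristic samples

The lower bounds rest on a large set of words that can be labelled freely.

**Lemma 13** *For every $n$ there is a set $Z$ of at least $(k-1-o(1))B(n)$ words such that every subset of $Z$ belongs to $\mathcal L_n$.*

The construction is given in Appendix B.

**Theorem 14 (Lower Bound)** *For every learner and every $n$, some finite language in $\mathcal L_n$ has no characteristic sample with fewer than $(\frac{k-1}2-o(1))B(n)$ words.*

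**Proof** Take $Z$ from Lemma 13. We may assume that every $K\subseteq Z$ has a characteristic sample. Let $S_K$ be a smallest one.

Suppose $K,K'\subseteq Z$ differ only in the word $z$. Then $z\in S_K\cup S_{K'}$. Otherwise the two languages would label $S_K\cup S_{K'}$ identically, and the learner would have to return both on that sample. There are $|Z|2^{|Z|-1}$ such unordered pairs, and each membership $z\in S_K$ accounts for at most one of them. So the average of $|S_K|$ is at least $|Z|/2$. ∎

The same argument explains why Theorem 12 cannot follow from a bound in terms of the number of DFA states alone. Counting residuals level by level, every subset of $\Sigma^\ell$ has a DFA with at most

$$1+\sum_{j=0}^\ell\min\big(k^{\ell-j},2^{k^j}\big)=O(k^\ell/\ell)$$

states. So any such bound is $\Omega(s\log s)$ for $s$ states. The case $s=n$ does occur, for instance for the language of words whose length is divisible by $n$.

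### 4.2. Number of languages and VC dimension

The VC dimension of a class of languages is the largest size of a set of words on which the class realises every labelling.

**Theorem 15** *Both $\log|\mathcal L_n|$ and the VC dimension of $\mathcal L_n$ equal $(k-1+o(1))B(n)$.*

**Proof** Lemma 13 bounds the VC dimension from below, and the VC dimension is at most $\log|\mathcal L_n|$. It remains to bound $\log|\mathcal L_n|$ from above.

A nonempty prefix-closed set of at most $n$ words is described by listing, in breadth-first order, which of the $k$ children of each word are present. So there are at most $2^{kn}$ such sets. Fix one, $R$, and let $\mathcal C$ be the finite family of languages whose syntactic classes have exactly the words of $R$ as least words. Assume $\mathcal C\neq\emptyset$. Put $t=t(n)$, $T=T(R,t)$ and $X=X(R,t)$.

Choose $L\in\mathcal C$ uniformly at random. Let $\eta(z)$ be the entropy of $L(z)$ conditioned on the labels of all smaller words. By the chain rule, $\sum_z\eta(z)=\log|\mathcal C|$.

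For $x\in X\setminus R$, let the random word $\rho(x)\in R$ be the least word congruent to $x$. Then $\rho(x)<x$. If $z=uxv$, the label $L(z)=L(u\rho(x)v)$ is determined by $\rho(x)$ and the labels below $z$. Therefore $\eta(z)$ equals the mutual information of $\rho(x)$ and $L(z)$, conditioned on the labels below $z$. By the chain rule, these mutual informations sum to at most the entropy of $\rho(x)$. Hence

$$\sum_{z\in\Sigma^*x\Sigma^*}\eta(z)\le\log n.$$

Sum this over $x\in X\setminus R$. By Lemma 9, each $z\notin\Sigma^{<t}T$ is counted at least $t$ times. The other words have $\eta(z)\le1$. Thus

$$\log|\mathcal C|\le k^t|T|+\frac{|X\setminus R|\log n}{t}.$$

By (1) and (2), the first term is $o(B(n))$, and $|X\setminus R|\le(k-1)n+O(\log n)$. The choice of $R$ adds at most $kn=o(B(n))$ to the logarithm. ∎

## 5. Discussion

Dieck and Verwer motivated syntactic monoids by the hope that patterns at all positions of a word could be learned together. Our results quantify a gain of this kind. Comparing representations of equal size, the VC dimension for monoids is smaller than that for DFAs by a factor $(1+o(1))\log_k\log n$. A saving of the same order in characteristic samples is achieved in polynomial time.

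The bounds are worst-case bounds in the size of the monoid, and they count words rather than letters. When the minimal DFA is much smaller than the monoid, a bound in terms of DFA states can be better. The guarantee of Theorem 12 also belongs to one specific prediction rule, and we make no such claim for arbitrary merge heuristics.

The constants in Theorems 12 and 14 differ by the factor $2k/(k-1)\le4$. Closing this gap remains open, as does an experimental evaluation of the prediction rule.

## References

J. M. Barzdin and R. V. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13, 1972.

A. Birkendorf, A. Böker, and H. U. Simon. Learning deterministic finite automata from smallest counterexamples. *SIAM Journal on Discrete Mathematics*, 13(4), 2000.

F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43(1), 1986.

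C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 1997.

S. Dieck and S. Verwer. Learning syntactic monoids from samples by extending known algorithms for learning state machines. In *ICGI*, PMLR 217:59–79, 2023.

T. Doliwa, G. Fan, H. U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *Journal of Machine Learning Research*, 15:3107–3131, 2014.

V. Froidure and J.-É. Pin. Algorithms for computing finite semigroups. In *Foundations of Computational Mathematics*. Springer, 1997.

E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3), 1978.

S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2), 1996.

O. H. Ibarra and T. Jiang. Learning regular languages from counterexamples. *Journal of Computer and System Sciences*, 43(2), 1991.

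Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Applied Mathematics*, 74, 1997.

D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, 2019. arXiv:1903.04012.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

J. Oncina and P. García. Identifying regular languages in polynomial time. In *Advances in Structural and Syntactic Pattern Recognition*, pages 99–108. World Scientific, 1992.

H. Urbat and L. Schröder. Automata learning: An algebraic approach. In *LICS*, 2020. arXiv:1911.00874.

## Appendix A. Running Time

**Theorem 16 (Computing the Completion)** *Given a sample $D$ and an integer $N\ge1$, one can decide whether $n(K_D)\le N$, and if so compute $\mathrm{Cay}(K_D)$, in time polynomial in $\|D\|$ and $N$.*

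**Proof** Write $K=K_D$. All automata in this proof are complete.

*Two subroutines.* For a DFA $A$ and words $y<x$, let $\mathrm{sep}_A(x,y)$ be the least word $uxv$ with $A(uxv)\ne A(uyv)$, or $\infty$ if there is none. To compute it, consider each reachable state $q$. Let $u_q$ be the least word leading to $q$. Let $v_q$ be the least word, if any, that distinguishes the states reached from $q$ by $x$ and by $y$. Both are found by breadth-first search, in $A$ and in $A\times A$, and both are shorter than the number of states of $A$. Then $\mathrm{sep}_A(x,y)$ is the least of the words $u_qxv_q$.

If $A$ agrees with $K$ below $z$, then $y\lhd_z x$ holds exactly when $y<x$ and $\mathrm{sep}_A(x,y)\ge z$. This lets us enumerate $R_z$. Start with $\lambda$, and repeatedly take the least untested one-letter extension $x$ of a red word already found. By prefix-closure, all red words smaller than $x$ have been found. By Lemma 7(d), $x$ is red exactly when none of them is a candidate for $x$.

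*The procedure.* We maintain a word $z>\lambda$ and a DFA $A$ that agrees with $K$ below $z$. Initially $z=\lambda^+$, and $A$ is the one-state DFA with constant value $K(\lambda)$. This value is $l(\lambda)$ if $\lambda\in D$, and $0$ otherwise.

> **Algorithm 2: One round of the completion**
>
> 1. Enumerate $R_z$. As soon as $N+1$ words are found, stop and report $n(K)>N$.
> 2. Compute $X_z$ and the relation $\lhd_z$ on $X_z$.
> 3. Build the DFA $H$ with states $R_z$, initial state $\lambda$ and accepting states $R_z\cap K$. On the letter $a$, the state $r$ goes to $ra$ if $ra$ is red, and to the least candidate for $ra$ otherwise.
> 4. Let $w$ be the minimum of the words $d\in D$ with $H(d)\ne l(d)$ and the values $\mathrm{sep}_H(x,y)$ with $x,y\in X_z$ and $y\lhd_z x$.
> 5. If $w=\infty$, return $H$, adding for each state $r$ and letter $a$ a left edge to the state that $H$ reaches on the word $ar$.
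> 6. Otherwise compute $K(w)$. Let $A$ accept the language of $H$ with the label of $w$ set to $K(w)$, and start a new round with $z=w^+$.

Step 1 is correct by Lemma 7(d). In step 3 the labels of the red words are known from $A$, by Lemma 7(c).

*$H$ agrees with $K$ below $z$.* This is clear on red words. Write any other word as $xv$, where $x$ is its shortest prefix that is not red, and let $y$ be the least candidate for $x$. By the construction of $H$,

$$x,y\in X_z,\qquad y\lhd_z x,\qquad H(xv)=H(yv). \tag{6}$$

If $xv<z$, induction along $<$ gives $H(xv)=H(yv)=K(yv)=K(xv)$. Since $K$ is consistent with the sample, it follows from the definitions of $w$ and $\lhd_z$ that $w\ge z$.

*Nothing changes between $z$ and $w$.* We show the following for every word $z'$ with $z\le z'\le w$: the automaton $H$ agrees with $K$ below $z'$, we have $R_{z'}=R_z$, and $\lhd_{z'}$ coincides with $\lhd_z$ on $X_z$.

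This holds for $z'=z$. Suppose it holds for some $z'<w$, and put $b=H(z')$. Let $x,y\in X_z$ with $y\lhd_z x$, and let $z'=uxv$. Since $z'<\mathrm{sep}_H(x,y)$, we have $K(uyv)=H(uyv)=b$. Therefore $s^b_{z'}(x)=s_{z'}(x)$ for every $x\in X_z$. For the shortest prefix $x$ of $z'$ that is not red, we also have $s_{z'}^{1-b}(x)=0<s_{z'}(x)$. So the prediction at $z'$ is $b$. If $z'\in D$, then $l(z')=b$ too, by the choice of $w$.

Thus $K(z')=b$, and no candidate pair in $X_z$ is lost at $z'$. In particular, no word of $R_z\Sigma\setminus R_z$ becomes red. By prefix-closure, the set of red words is unchanged. This completes the induction. It also shows that $K(w)$ in step 6 can be computed from $l$, $H$ and the data of step 2. Comparing $\Phi^0_w$ with $\Phi^1_w$ amounts to comparing two products of integers.

*The case $w=\infty$.* Here $H$ accepts $K$, and every candidate pair in $X_z$ survives forever, so its two words are $\equiv_K$-congruent. Hence every word is congruent to the state it reaches in $H$. Different red words are incongruent. So $n(K)=|R_z|\le N$, and step 5 returns $\mathrm{Cay}(K)$.

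*The number of rounds.* If $w\ne\infty$, some candidate pair in $X_z$ is lost at $w$. Indeed, if $K(w)\ne H(w)$, write $w=xv$ as in (6). Then $K(yv)=H(yv)=H(w)\ne K(w)$. If instead $K(w)=H(w)$, then $w$ is not a misclassified sample word. So $w=uxv$ for some candidate pair $y\lhd_z x$ in $X_z$ with $K(uyv)=H(uyv)\ne H(w)=K(w)$.

The windows computed in step 2 are nested, and each consists of $O(N)$ words of length $O(N)$. A lost pair never returns, by Lemma 7(a). So there are $O(N^2)$ rounds. In each of them $H$ has at most $N$ states, a finite $w$ has length at most $\|D\|+O(N)$, and the next automaton $A$ needs at most $N(|w|+2)$ states. Every round therefore takes polynomial time. ∎

## Appendix B. A Set of Words that can be Labelled Freely

This appendix proves Lemma 13. The words of $Z$ will be slightly longer than $\log_k n$. Short interfixes are then few in number, and long ones have so few contexts that they fall into $o(n)$ classes. To obtain the right constant for every $n$, we mix two word lengths and restrict the first few letters.

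**Proof** Fix $0<\varepsilon<1/2$ and let $n$ be large. It suffices to construct a suitable $Z$ with $|Z|=(1-\varepsilon)(1-2\varepsilon)(k-1+o(1))B(n)$, since $\varepsilon$ is arbitrary.

*Parameters.* Let $\tau$ be the least integer with $(\tau+1)k^\tau\ge\log n$. Then $\tau=(1+o(1))\log_k\log n$ and $(\tau+1)k^\tau\le2k\log n$. Put

$$\theta=\frac{(1-2\varepsilon)\log n}{(\tau+1)k^\tau}\in\Big[\frac{1-2\varepsilon}{2k},\,1\Big],\qquad d=\lfloor\sqrt\tau\rfloor.$$

Choose $P\subseteq\Sigma^d$ with $\lfloor\theta k^d\rfloor$ words. Choose an integer $\ell$ and a real $\alpha\in[0,1)$ such that

$$(1+(k-1)\alpha)\,k^\ell=(1-\varepsilon)(k-1)\,n.$$

Then $\ell=\Theta(\log n)$, so $\tau=o(\sqrt\ell)$.

The *weight* of a word is the number of occurrences in it of one fixed letter. On $\Sigma^\ell$ the weight is binomially distributed, and each value has probability $O(\ell^{-1/2})$. So there is an integer $h$ such that a proportion $\alpha+o(1)$ of $\Sigma^\ell$ has weight at most $h$. This proportion remains $\alpha+o(1)$ if we change $h$ by $O(\tau)$, increase the length by $O(\tau)$, or prescribe the first $d$ letters. Each of these changes moves the weight relative to the threshold by only $O(\tau)=o(\sqrt\ell)$.

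*The set $Z$.* Let $Z=Z_0\cup Z_1$, where

- $Z_0$ consists of the words in $P\Sigma^*$ of length $\ell+\tau$ and weight greater than $h$;
- $Z_1$ consists of the words in $P\Sigma^*$ of length $\ell+\tau+1$ and weight at most $h$.

Its size is

$$|Z|=(1+o(1))\,\theta\,k^{\ell+\tau}(1-\alpha+k\alpha)=(1-\varepsilon)(1-2\varepsilon)(k-1+o(1))\frac{n\log n}{\tau+1},$$

as required.

*Counting classes.* Let $K\subseteq Z$. Call a word $x$ *short* if one of the following holds:

- $|x|<\ell$;
- $|x|=\ell$ and its weight is at most $h$;
- $|x|=\ell+1$ and its weight lies in $(h-\tau,h]$.

The number of short words is at most $k^\ell/(k-1)+\alpha k^\ell+o(n)=(1-\varepsilon+o(1))n$.

Now let $x$ not be short. We claim that the contexts $(u,v)$ with $uxv\in Z$ either all satisfy $|uv|=\tau$, or all satisfy $|uv|<\tau$. If $|x|\ge\ell+2$, the second alternative holds. If $|x|\in\{\ell,\ell+1\}$ and its weight exceeds $h$, then $x$ can only occur in words of $Z_0$. If $|x|=\ell+1$ and its weight is at most $h-\tau$, then $x$ can only occur in words of $Z_1$. In these last two cases $|uv|$ has a single value, which is at most $\tau$. This proves the claim.

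For $j\le\tau$, consider the contexts with $|uv|=j$ and $uxv\in P\Sigma^*$. Each value $|u|\ge d$ contributes at most $\theta k^j$ of them, and each value $|u|<d$ at most $k^j$. So there are at most $(\theta(\tau+1)+d)k^j$ such contexts, and they depend only on the first $d$ letters of $x$.

Since $\sum_{j<\tau}k^j\le k^\tau$, under either alternative the contexts with $uxv\in K$ lie in a set of size at most

$$(\theta(\tau+1)+d)\,k^\tau\le(1-2\varepsilon)\log n+\frac{2kd}{\tau+1}\log n\le(1-\varepsilon)\log n.$$

This set is determined by the alternative and by the first $d$ letters of $x$. The $\equiv_K$-class of $x$ is determined by the contexts with $uxv\in K$. So the words that are not short lie in at most $2k^dn^{1-\varepsilon}=o(n)$ classes. Altogether, $n(K)\le(1-\varepsilon+o(1))n\le n$. ∎
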